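# Strict and Constructive *Q*-Matrix Identifiability for Triangular Designs with as Few as Two Pure Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu (2026) recovered the $Q$-matrix of a cognitive diagnostic model from the ranks of tensor unfoldings, assuming that the true and the competing $Q$-matrices both have two pure items for each of the $K$ attributes. We weaken this assumption on the true matrix and remove it from the competing one. Throughout, all true attribute profiles have positive probability and competitors have at most $K$ attributes.

The first theorem concerns binary responses, strictly monotone true and competing models, and a true $Q$ containing two triangular blocks in a common order. Such a $Q$ is identifiable at every parameter value if and only if each attribute has at least three items. It is always the unique sparsest solution if and only if each attribute has at least three items or two pure items.

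The second theorem allows polytomous responses and competitors with arbitrary response functions. Suppose the items that distinguish all configurations of their attributes contain two triangular blocks and obey a counting rule. Then $Q$ is uniquely sparsest, row by row, exactly when every item satisfies a parity condition. DINA, DINO and main-effect items with nonzero effects satisfy it.

Both theorems are constructive. They cover every design in Gu's space, as well as designs with only two pure items in the whole test.

**Keywords:** Cognitive diagnostic model; Constructive proof; Identifiability; Matrix pencil; $Q$-matrix; Tensor unfolding

## 1. Introduction

A cognitive diagnostic model (CDM) explains the responses to $J$ items by $K$ binary latent attributes. Its $Q$-matrix (Tatsuoka, 1983) records which attributes each item requires. Common specifications include the DINA and DINO models (Junker and Sijtsma, 2001; Templin and Henson, 2006), main-effect models such as the ACDM, and saturated models such as the GDINA model and the LCDM (de la Torre, 2011; Henson et al., 2009). In exploratory work both $Q$ and $K$ are unknown, and one must ask whether the response distribution determines them.

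Most answers for general CDMs divide the test into three blocks. Xu and Shang (2018) use two identity matrices and further items that distinguish the attributes. Lee and Gu (2025) replace the identity matrices by triangular ones. They assume that each item distinguishes all configurations of its attributes and that a third block covers every attribute. Culpepper (2023) works with pairs of items and also needs $J>2K$. Generic results, which exclude a null set of parameters, permit two blocks with unit diagonals but keep the covering third block (Gu and Xu, 2021; Zhang et al., 2026). For Boolean models, Lin and Xu (2026) give conditions that need no pure items.

Gu (2026) showed that the third block can be avoided. The ranks of unfolded probability tensors recover $K$ and $Q$ whenever every attribute has two pure items. This result has four limitations:

- It needs $2K$ pure items.
- It compares $Q$ only with matrices that also have these pure items.
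- It excludes the DINA and DINO models.
- Its rank certificate is proved for generic parameters (Lemma A.3 there). Example 2 below shows that some restriction on the parameters is unavoidable.

We address these limitations by *splitting* the probability tensor. One full-rank unfolding and one item outside it divide the tensor into pieces with fewer latent classes. A piece needs fewer items for a full-rank unfolding, so the items it releases can split it again. A single split is the classical eigenvalue argument of Anderson (1954) and Leurgans et al. (1993), and Evert et al. (2022) apply such splits recursively in a numerical algorithm. What lets us drop the covering third block is that we regroup the items after each split.

Theorem 1 treats strictly monotone models whose $Q$-matrix has two triangular blocks in a common order. It gives necessary and sufficient conditions on such a $Q$, with no exceptional set of parameters. Theorem 2 permits blocks in different orders, provided their items distinguish all configurations and a counting rule holds. It places no restriction on the competitor's $Q$-matrix or response functions, and it determines exactly when $Q$ is uniquely sparsest row by row. This conclusion is new even for the designs of Gu (2026). The designs covered by Theorem 2 also include those of Lee and Gu (2025).

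Section 2 describes the model and the splitting operation. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Splitting Population Distribution Tensors in a CDM

### 2.1. Model Setup

Write $[K]=\{1,\dots,K\}$. The attribute profile $\mathbf A\in\{0,1\}^K$ has proportions $p_\alpha=\mathbb P(\mathbf A=\alpha)$. The response $R_j$ has $C_j\ge2$ categories, and the responses are independent given $\mathbf A$.

Item $j$ *requires* the attributes in $\mathrm{pa}(j)=\{k:q_{jk}=1\}$. It is *pure* if it requires exactly one. The probability vector $\theta_j(\alpha)$ of $R_j$ given $\mathbf A=\alpha$ depends only on $\alpha_{\mathrm{pa}(j)}$. For a binary item, $\theta_j(\alpha)$ also denotes the success probability. Zero rows of $Q$ are allowed.

**We assume throughout that the true model has $p_\alpha>0$ for all $\alpha$.**

A *competitor* is any CDM with the same response distribution as the true model. Its quantities carry primes, and its proportions may have zeros. We write $Q'\sim Q$ if the two matrices agree up to a column permutation. Redundant attributes can always be added to a model, so we compare with competitors having $K'\le K$.

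**Definition 1.** Items $a_1,\dots,a_K$ form a *triangular block* if, in some ordering of the attributes, each $a_k$ requires attribute $k$ and no later attribute. A $Q$-matrix is *nested* if it has two disjoint triangular blocks for the same ordering.

Let $\mathcal Q$ be the space of matrices with two pure items per attribute, as in Gu (2026). Every matrix in $\mathcal Q$ is nested. A nested matrix needs pure items only for its first attribute.

### 2.2. Population Tensors and Their Unfoldings

For a set $L$ of profiles, define
$$
\mathcal T_L=\sum_{\alpha\in L}p_\alpha\,\theta_1(\alpha)\otimes\cdots\otimes\theta_J(\alpha).
$$
The population tensor is $\mathcal T=\mathcal T_{\{0,1\}^K}$. For an item set $S$, let $\Theta_S$ be the matrix with columns $\bigotimes_{j\in S}\theta_j(\alpha)$, $\alpha\in L$. For empty $S$ this is a row of ones. Given disjoint item sets $S_1,S_2$, summing out the other items gives the unfolding
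$$
[\mathcal T_L]_{S_1,S_2}=\Theta_{S_1}\operatorname{diag}(p_\alpha:\alpha\in L)\,\Theta_{S_2}^\top. \tag{1}
$$
Its rank is at most $|L|$. A colon in place of $S_2$ denotes the complement of $S_1$.

### 2.3. Tensor Splitting

Suppose the matrix $G$ in (1) has rank $|L|$, and take an item $j\notin S_1\cup S_2$. Let $G_c$ be the same unfolding with $R_j$ fixed at category $c$ instead of summed out. Let $G^+$ be the Moore–Penrose inverse.

On the column space of $G$, the matrices $G_cG^+$ have the vectors $\theta_j(\alpha)$ as joint eigenvalues. Their eigenspaces yield the tensors $\mathcal T_{L_v}$ of the *level sets* $L_v=\{\alpha\in L:\theta_j(\alpha)=v\}$; see Lemma A.1. We call this operation a *split* by item $j$. It is *proper* if there is more than one level set.

A split uses only the tensor and its number of classes. Every competitor with that many classes must therefore split in the same way.

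### 2.4. A Toy Example Illustrating the Splitting Idea

Consider seven binary items with $\mathbf q$-vectors
$$
100,\quad100,\quad110,\quad110,\quad011,\quad011,\quad011,
$$
under an ACDM whose main effects are all equal and positive. Attributes 2 and 3 have no pure item. The equal effects also prevent items 3–7 from distinguishing all configurations of their attributes.

The unfolding between $\{1,3,5\}$ and $\{2,4,6\}$ has rank 8. Splitting by item 7 and keeping the highest success probability leaves the profiles $\{011,111\}$. On this piece, items 1 and 2 alone give a full-rank unfolding. Item 3 is now free, and splitting by it isolates the profile $111$. This reveals the largest success probability $\theta_j^+$ of every item. The smallest one, $\theta_j^-$, is found in the same way.

Next observe that $\mathbb E[(\theta_1^+-R_1)(R_2-\theta_2^-)]=0$. In a strictly monotone competitor, this expectation is a sum of nonnegative terms. It vanishes only if items 1 and 2 are pure items of one attribute. We can then condition on that attribute, which makes items 3 and 4 pure, and repeat the argument.

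## 3. Identifiability Theory

### 3.1. Monotone CDMs with Binary Responses

**Definition 2.** A binary-response CDM is *strictly monotone* if $\theta_j(\alpha+\mathbf e_k)>\theta_j(\alpha)$ whenever $q_{jk}=1$ and $\alpha_k=0$. Here $\mathbf e_k$ is the $k$th unit vector.

This includes all main-effect models with positive effects. It also includes saturated models in which acquiring a required attribute always helps. Different items may use different link functions.

**Theorem 1.** *Let $Q$ be nested, with $K\ge2$. Consider strictly monotone true models with matrix $Q$ and positive proportions. Consider strictly monotone competitors with $K'\le K$ and an arbitrary matrix $Q'$. Every such competitor has $K'=K$, and the following hold.*

*(a) Every competitor has $Q'\sim Q$, at every true parameter value, if and only if*
$$
\text{each attribute is required by at least three items.} \tag{2}
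$$
*In that case the competitor's proportions and item parameters also equal the true ones, up to a permutation of the attributes.*

*(b) Every competitor has either $Q'\sim Q$ or strictly more ones than $Q$, at every true parameter value, if and only if*
$$
\text{each attribute is required by at least three items or has two pure items.} \tag{3}
$$

*Under (3), $K$ and $Q$ can be constructed from $\mathcal T$ by splits, rank computations and moment tests.*

Part (b) gives an identifiable space in the sense of Gu (2026). Take two strictly monotone models with positive proportions and nested matrices satisfying (3). If they have the same response distribution, then they have the same $K$ and the same $Q$ up to column order. This space strictly contains $\mathcal Q$.

**Example 1.** Take two copies of $\mathbf e_1$, two copies of $\mathbf e_{k-1}+\mathbf e_k$ for each $k=2,\dots,K$, and a third copy of $\mathbf e_{K-1}+\mathbf e_K$. This nested design satisfies (2) and has only two pure items. For $K\ge3$, the single row left after removing two blocks cannot cover all attributes. The design thus lies outside the conditions of Gu (2026), Lee and Gu (2025), and Zhang et al. (2026).

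Two propositions carry the proof. Let $Z$ be the set of attributes required by exactly two items, and let $J_Z$ be the set of those items. For $B\subseteq[K]$, put $F_B=\{\alpha:\alpha_k=1\text{ for all }k\in B\}$.

**Proposition 1.** *In the setting of Theorem 1, assume (3) and let $B=[K]\setminus Z$. Each competitor has a set $B'$ of $|B|$ attributes such that $\mathcal T_{F_B}=\mathcal T'_{F_{B'}}$. Each item $j\notin J_Z$ has $\mathrm{pa}'(j)\subseteq B'$, and its extreme success probabilities $\theta_j^+,\theta_j^-$ are the same in both models. These values and the set $J_Z$ can be constructed from $\mathcal T$. The proposition also holds for $K=1$.*

**Proposition 2.** *In any strictly monotone CDM with positive proportions, let $i\ne j$ be items with nonzero $\mathbf q$-vectors. Then*
$$
\mathbb E\big[(\theta_i^+-R_i)(R_j-\theta_j^-)\big]=0
\quad\text{if and only if}\quad
\mathbf q_i=\mathbf q_j=\mathbf e_k\ \text{for some }k.
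$$

Shifting responses by item parameters to make moments vanish is a device used by Xu (2017). Proposition 2 assumes nothing about the design, so it can be applied to the competitor.

### 3.2. General CDMs with Polytomous Responses

We now allow any $C_j\ge2$ and drop monotonicity from both models.

**Definition 3.** Item $j$ is *separating* if the $2^{|\mathrm{pa}(j)|}$ configurations of its required attributes give distinct response distributions. It satisfies the *parity condition* if some response distribution is given by an odd number of these configurations.

Parity holds as soon as one configuration gives a distribution shared by no other. It therefore holds for all of the following:

- separating items and strictly monotone items;
- nondegenerate DINA and DINO items;
- binary main-effect items with nonzero coefficients;
- binary items on which subjects with all required attributes do strictly better than everyone else.

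Let $P$ be the set of attributes that have at least two separating pure items. We use two design conditions.

**(T)** The separating items contain two disjoint triangular blocks, possibly for different orderings.

**(C)** For every nonempty $X\subseteq[K]\setminus P$, at least $2|X|+1$ separating items require an attribute in $X$.

Both hold for every $Q\in\mathcal Q$ whose pure items are separating. Condition (C) has the form of the counting rule of factor analysis (Anderson and Rubin, 1956; Sato, 1992), with the attributes in $P$ exempted. Given (T), a covering third block of separating items implies (C). The design in Example 1 shows that the converse fails.

**Theorem 2.** *Suppose the true model has positive proportions and satisfies (T) and (C). Then every competitor has $K'\ge K$, and the following statements are equivalent.*

*(i) Every item of the true model satisfies the parity condition.*

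*(ii) Every competitor with $K$ attributes has $|\mathrm{pa}'(j)|\ge|\mathrm{pa}(j)|$ for all $j$, with equality for all $j$ only if $Q'\sim Q$.*

*Under (i), $K$ and $Q$ can be constructed from $\mathcal T$ by splits, linear algebra and counting.*

In particular, suppose two models both have positive proportions and satisfy (T), (C) and parity. If they share a response distribution, then $Q'\sim Q$. Parity cannot be omitted from this statement, even within $\mathcal Q$.

**Example 2.** Let $Q$ have rows $10,10,01,01,11,11$. Give each pure item success probability $0.2+0.6\alpha_k$. Give the last two items the GDINA probability $0.2+0.6(\alpha_1+\alpha_2-2\alpha_1\alpha_2)$. Recoding the attributes as $(A_1,\ A_1+A_2\bmod2)$ gives a GDINA model with rows $10,10,11,11,01,01$. Both matrices lie in $\mathcal Q$, but they differ by more than a column permutation.

To state the key step, choose the blocks $(a_k)$ and $(b_k)$ in (T) so that $a_k,b_k$ are pure for each $k\in P$. This is possible because a pure item of $k$ can occupy position $k$ of any triangular block, and no other position. Call these $2|P|$ items *anchors*.

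**Proposition 3.** *Assume (T) and (C), and let $L$ be a nonempty set of profiles. Split $\mathcal T_L$ repeatedly until no proper split remains, and call the resulting sets of profiles cells. On each cell, all attributes outside $P$ and all non-anchor items are constant.*

*Any latent class representation of $\mathcal T_L$ with at most $|L|$ classes has a matching partition. Matched cells have the same size, the same tensor, and the same response distributions for all non-anchor items.*

Cells can contain several profiles, so the latent class decomposition need not be unique. The proof of Theorem 2 shows that the remaining freedom never makes the $Q$-matrix sparser.

The first corollary concerns the $\Delta$-matrix, which records the nonzero main effects and interactions. Gu (2026) raised its identification by unfolding as a question.

**Corollary 1.** *Under (T), (C) and parity, suppose every attribute has a pure item. Any competitor with $Q'\sim Q$ has the true parameters for all items outside $J_Z$, up to permuting attributes and interchanging their two states. Thus, for a given link function, the nonzero main effects and interactions are identified once the pure items fix which state means mastery.*

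**Corollary 2.** *Under (T), (C) and parity, let $\widehat{\mathcal T}$ be the empirical tensor of $N$ independent subjects. Consider all matrices that support a CDM within distance $N^{-1/4}$ of $\widehat{\mathcal T}$. Choose $\widehat Q$ among them with the fewest columns, and then the fewest ones. Then $\mathbb P(\widehat Q\sim Q)\to1$ as $N\to\infty$.*

## 4. Discussion

Splitting keeps two features of the unfolding method: it is constructive, and it needs no third block covering all attributes. It lowers the number of pure items needed from $2K$ to two. It also handles arbitrary competing $Q$-matrices, which is why the search in Corollary 2 carries no identifiability constraints.

The results have limits. The procedures work at the population level and take exponential time. Positivity of the proportions rules out hard attribute hierarchies. Designs with no pure item are not covered, so the generic results of Zhang et al. (2026) and the Boolean results of Lin and Xu (2026) are not subsumed. The necessity statements in Theorem 1 use saturated competitors, and weaker conditions may suffice within a smaller parametric family.

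For nested designs with separating items, (C) is equivalent to (3). Indeed, a third item of the last attribute in $X$ is not among the $2|X|$ block items of $X$. Appendix A.4 then shows that (C) cannot be weakened for these designs.

For other designs we do not know whether (C) is necessary. With binary items, however, it is within one item of what a full-rank unfolding requires. On $2^{|X|}$ profiles that agree outside $X$, an item group with $m$ members requiring attributes in $X$ has rank at most $2^m$. An unfolding of rank $2^K$ thus needs at least $2|X|$ such items.

# Appendix

Section A proves the main results from three lemmas, and Section B proves the lemmas.

## A. Proofs of the Main Results

A *latent class representation* of a tensor is a sum $\mathcal T'_{L'}=\sum_{\gamma\in L'}p'_\gamma\bigotimes_j\theta'_j(\gamma)$ with $p'_\gamma\ge0$ and probability vectors $\theta'_j(\gamma)$.

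A *frame* is a pair of disjoint triangular blocks $(a_k),(b_k)$ such that $\theta_{a_k}$ and $\theta_{b_k}$ change whenever $\alpha_k$ alone changes. The true models of both theorems have frames. If $a_k$ and $b_k$ are both pure, exchanging them gives another frame. Write $a_V=\{a_k:k\in V\}$, and likewise $b_V$.

**Lemma A.1.** *Suppose $[\mathcal T_L]_{S_1,S_2}$ has rank $|L|$ and $j\notin S_1\cup S_2$. Then the values $v$ of $\theta_j$ on $L$, the sizes $|L_v|$ and the tensors $\mathcal T_{L_v}$ can be computed from $\mathcal T_L$.*

*If $\mathcal T_L=\mathcal T'_{L'}$ with $|L'|\le|L|$, then $|L'|=|L|$ and all $p'_\gamma>0$. Moreover, the level sets $L'_v$ of $\theta'_j$ satisfy $|L'_v|=|L_v|$ and $\mathcal T'_{L'_v}=\mathcal T_{L_v}$ for every $v$.*

**Lemma A.2.** *Suppose the true model has a frame.*

*(a) If the profiles in a nonempty set $L$ agree outside $V$, then $[\mathcal T_L]_{a_V,b_V}$ has rank $|L|$.*

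*(b) Let $i\neq j$ each belong to a frame pair $\{a_k,b_k\}$ made of two pure items. Then $\operatorname{rank}[\mathcal T]_{\{i,j\},:}\le2$ if and only if they belong to the same pair.*

Part (a) is a variant of Lemma 1 of Lee and Gu (2025). Part (b) is the rank test of Gu (2026), restricted to pure items.

By (a) and (1), the largest rank of an unfolding of $\mathcal T$ is $2^K$. This constructs $K$. It also shows that every competitor has $K'\ge K$, and has positive proportions if $K'=K$.

**Lemma A.3.** *Suppose all items satisfy parity and the separating items contain a triangular block. Then $Q$ can be computed, up to column order, from the partitions of the $2^K$ unlabeled profiles into the level sets of the items.*

*If another $K$-attribute model satisfying parity has the same partitions under a bijection of profiles, then $Q'\sim Q$.*

Recovering a measurement graph by counting mixture components is an idea of Kivva et al. (2021). Lemma A.3 uses the divisibility of level-set sizes, which accommodates items that are not separating.

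### A.1. Proof of Proposition 1

Number the attributes in the nested order. By (3), $J_Z=a_Z\cup b_Z$, and these items are pure. Starting from $B=B'=\varnothing$, we maintain
$$
\mathcal T_{F_B}=\mathcal T'_{F_{B'}},\qquad |B|=|B'|,\qquad B\cap Z=\varnothing. \tag{A.1}
$$

Consider any proper split of $\mathcal T_{F_B}$, by an item $j$. Both item groups of the split have full column rank on $F_B$. For each $k\in Z$, each group therefore contains an item requiring $k$. Hence $j\notin J_Z$.

By strict monotonicity, the highest level sets of item $j$ in the two models are $F_{B\cup\mathrm{pa}(j)}$ and $F_{B'\cup\mathrm{pa}'(j)}$. By Lemma A.1, (A.1) holds for these enlarged sets. The set $B$ grows strictly because the split is proper.

We claim that a proper split exists whenever $V=[K]\setminus B$ differs from $Z$. Let $k=\max(V\setminus Z)$, and let $j\ne a_k,b_k$ be a third item requiring $k$. Frame items of earlier attributes do not require $k$. Later attributes in $V$ belong to $Z$, so their frame items do not require $k$ either. Thus $j\notin a_V\cup b_V$. Item $j$ varies on $F_B$, and Lemma A.2(a) supplies the full-rank unfolding.

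The process therefore stops exactly when $B=[K]\setminus Z$. Each $j\notin J_Z$ then equals $\theta_j^+$ throughout $F_B$. Lemma A.1, with groups $a_Z,b_Z$, shows that $\theta'_j=\theta_j^+$ throughout $F_{B'}$. Strict monotonicity gives $\mathrm{pa}'(j)\subseteq B'$. Since $F_{B'}$ contains the all-ones profile, $\theta_j^+$ is also the maximum of $\theta'_j$. Keeping the lowest level set at every step proves the same for $\theta_j^-$.

Finally, normalize $\mathcal T_{F_B}$ to a distribution. Under it, $J_Z$ consists of the items that are not independent of the remaining items. Every other item has mean $\theta_j^+$. ∎

### A.2. Proof of Proposition 2

By local independence, the expectation equals
$$
\sum_\alpha p_\alpha\,\big(\theta_i^+-\theta_i(\alpha)\big)\big(\theta_j(\alpha)-\theta_j^-\big),
$$
and every term is nonnegative. If both items are pure items of one attribute, every term vanishes.

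Conversely, suppose the sum is zero. Take any $k\in\mathrm{pa}(j)$. At $\alpha=\mathbf e_k$ the last factor is positive, so $\theta_i(\mathbf e_k)=\theta_i^+$. Strict monotonicity forces $\mathrm{pa}(i)=\{k\}$. As this holds for every $k\in\mathrm{pa}(j)$, we also have $\mathrm{pa}(j)=\{k\}$. ∎

### A.3. Proof of Proposition 3

By Lemma A.2(a), a representation of $\mathcal T_L$ with at most $|L|$ classes has exactly $|L|$. By Lemma A.1, every split divides it into matching pieces with the same sizes and tensors.

Let $V$ be the set of attributes that vary on a given cell, and suppose $X=V\setminus P$ is nonempty. Anchors require no attribute in $X$, so at most $2|X|$ items of $a_V\cup b_V$ do. By (C), some separating item outside $a_V\cup b_V$ requires an attribute in $X$. It varies on the cell, so Lemma A.2(a) gives a proper split, a contradiction.

Hence $V\subseteq P$, and every non-anchor item lies outside $a_V\cup b_V$. Such an item is constant on the cell, since no proper split remains. By Lemma A.1 it has the same constant value on the matched cell. ∎

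### A.4. Proof of Theorem 1

We have already shown that $K'=K$.

**Sufficiency in (a).** We prove by induction on $K\ge0$ that the two models coincide up to a permutation of attributes. For $K=0$ there is one class, and the item marginals determine it.

Let $K\ge1$. Since $Z=\varnothing$, Proposition 1 shows that all items have the same extreme values in both models. Take two pure items $i,j$ of one true attribute $k$. The first attribute in the nested order provides such a pair.

Their moment in Proposition 2 is zero. Their competing $\mathbf q$-vectors are nonzero, because their maxima exceed their minima. Applying Proposition 2 to the competitor shows that they are pure items of one competing attribute. We number that attribute $k$ as well.

Item $i$ now has the same invertible $2\times2$ conditional probability table in both models. Inverting it along mode $i$ gives
$$
\mathbb P(A_k=s,\ \mathbf R_{-i}=\mathbf r)=\mathbb P'(A'_k=s,\ \mathbf R_{-i}=\mathbf r),\qquad s=0,1. \tag{A.2}
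$$
For each $s$, conditioning gives two strictly monotone models with $K-1$ attributes and the same response distribution. Their matrices arise by deleting row $i$ and column $k$. The reduced true matrix is still nested and satisfies (2).

By induction, the two conditional models agree under a permutation $\pi_s$. A matrix with a triangular block has distinct columns, and the reduced matrices do not depend on $s$. Hence $\pi_0=\pi_1$. Together with (A.2), this shows that all proportions and item parameters agree. Strictly monotone item parameters determine the $Q$-matrix, so $Q'\sim Q$.

**Sufficiency in (b).** Take $B,B'$ from Proposition 1 and sum out the items in $J_Z$. This leaves a true model on the attributes $B$ that is nested and satisfies (2). It also leaves a strictly monotone competitor on $B'$. By the preceding argument, $Q$ and $Q'$ agree outside the rows $J_Z$, after a column permutation taking $B'$ to $B$.

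For $k\in Z$, the responses to $a_k$ and $b_k$ are dependent. Neither item can therefore have a zero row in $Q'$. Thus $Q'$ has at least as many ones as $Q$, with equality only if all items of $J_Z$ are pure in $Q'$.

Suppose they are, and choose one item from each pair. By Lemma A.2(a), the unfolding of $\mathcal T_{F_B}=\mathcal T'_{F_{B'}}$ between the chosen items and their partners has rank $2^{|Z|}$. The $|Z|$ chosen items must then require the $|Z|$ attributes outside $B'$, one each. Changing the choice in a single pair shows that its two items require the same attribute. Hence $Q'\sim Q$.

**Construction.** Find $J_Z$ by Proposition 1, and group its items into pairs by Lemma A.2(b). Each pair gives one column of $Q$. Sum these items out.

For the remaining items, compute $\theta_j^\pm$ and find a pure pair by Proposition 2. Form the two conditional tensors by (A.2), and recurse on each. The two outputs can be aligned uniquely because their columns are distinct. This yields the remaining item parameters and hence the rest of $Q$.

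**Necessity in (a) and (b).** In a nested matrix every attribute has at least two items. Suppose attribute $k$ has exactly two, $a$ and $b$.

- If they are not both pure, name them so that $b$ is not pure, and put $D=(\mathrm{pa}(a)\cup\mathrm{pa}(b))\setminus\{k\}$.
- If both are pure, put $D=\{l\}$ for any $l\ne k$.

Let $\mathbf A_{-k}$ be uniform, and write $y$ for its value. For small $\varepsilon>0$, define the true model by
$$
\theta_j(\alpha)=\tfrac12+\varepsilon\sum_{l\in\mathrm{pa}(j)}2^{-l}\alpha_l,\qquad
w(y)=\mathbb P(A_k=1\mid y)=\tfrac14+\tfrac12\sum_{l\in D}2^{-l}y_l.
$$
This model is strictly monotone, and all its items are separating. Given $y$, the responses $R_a,R_b$ have means and covariance
$$
m_j(y)=\tfrac12+\varepsilon\Big(\sum_{l\in\mathrm{pa}(j)\setminus\{k\}}2^{-l}y_l+2^{-k}w(y)\Big),\qquad
c(y)=\varepsilon^24^{-k}w(y)\big(1-w(y)\big).
$$

Define a second model by keeping the law of $\mathbf A_{-k}$ and all other items, and setting
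$$
w'(y)=2m_b(y)-\tfrac12,\qquad
\theta'_b=\tfrac14+\tfrac12\alpha_k,\qquad
\theta'_a=m_a(y)+\frac{2c(y)\,\big(\alpha_k-w'(y)\big)}{w'(y)\big(1-w'(y)\big)}.
$$
For small $\varepsilon$ these are probabilities in $(0,1)$. Given $y$, they reproduce the means and covariance of the binary pair $(R_a,R_b)$, and hence its law. In both models this pair is independent of the other items given $y$. The second model is therefore a competitor.

Both $\theta'_a$ and $\theta'_b$ increase strictly in $\alpha_k$. For $l\in D$, raising $y_l$ increases $m_a$ by at least $\varepsilon2^{-k-l-1}$, while the other term of $\theta'_a$ is $O(\varepsilon^2)$. So for small $\varepsilon$ the competitor is strictly monotone, with $\mathrm{pa}'(a)=D\cup\{k\}$ and $\mathrm{pa}'(b)=\{k\}$.

In either case a row sum has changed, so $Q'\not\sim Q$. This proves necessity in (a). If the two items are not both pure, then
$$
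|\mathrm{pa}'(a)|+|\mathrm{pa}'(b)|=|\mathrm{pa}(a)\cup\mathrm{pa}(b)|+1\le|\mathrm{pa}(a)|+|\mathrm{pa}(b)|.
$$
Thus $Q'$ has no more ones than $Q$, which proves necessity in (b). ∎

### A.5. Proof of Theorem 2

We have already shown that $K'\ge K$.

**Step 1: (ii) implies (i).** Suppose item $j$ violates parity, and put $d=|\mathrm{pa}(j)|$, so that $d\ge1$. The size of each level set of $\theta_j$ in $\{0,1\}^K$ is a multiple of $2^{K-d+1}$. We can therefore relabel the profiles so that the first $d-1$ coordinates determine the level set. Carry the proportions and response distributions along, and fill all other rows of $Q'$ with ones. The result is a competitor with $|\mathrm{pa}'(j)|=d-1$.

From now on assume (i). In Steps 2–4, fix a competitor with $K$ attributes and apply Proposition 3 to $L=\{0,1\}^K$.

**Step 2: the row inequalities.** A non-anchor item $j$ has a level set of size $m2^{K-|\mathrm{pa}(j)|}$ with $m$ odd. By Proposition 3, it has a level set of the same size in the competitor. That size is a multiple of $2^{K-|\mathrm{pa}'(j)|}$, so $|\mathrm{pa}'(j)|\ge|\mathrm{pa}(j)|$.

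The response to an anchor is dependent on the response to its partner. Its competing row is therefore nonzero.

**Step 3: matching the profiles.** Suppose all the row inequalities are equalities. For $k\in P$, the anchors $a_k,b_k$ are then pure items of competing attributes $\pi(k),\tau(k)$.

Let $M_k,\widetilde M_k$ be their true conditional probability tables, and $M'_k,\widetilde M'_k$ the competing ones. Let $D_k$ be the diagonal matrix of the law of $A_k$. Let $W_k$ be the joint table of $(A'_{\pi(k)},A'_{\tau(k)})$. The joint table of the two responses is
$$
M_kD_k\widetilde M_k^\top=M'_kW_k\widetilde M_k'^{\top},
$$
and it has rank two. Hence there are invertible $2\times2$ matrices $N_k,\widetilde N_k$ with
$$
M'_k=M_kN_k,\qquad \widetilde M'_k=\widetilde M_k\widetilde N_k,\qquad D_k=N_kW_k\widetilde N_k^\top. \tag{A.3}
$$

For $x\in\{0,1\}^{[K]\setminus P}$, let $\Sigma_x$ be the set of true profiles equal to $x$ outside $P$. It is a union of cells. Let $\Sigma'_x$ be the union of the matched cells.

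The unfolding $[\mathcal T_{\Sigma_x}]_{a_P,b_P}$ has rank $2^{|P|}=|\Sigma'_x|$. The items $a_P$ must therefore distinguish the members of $\Sigma'_x$. Thus $\gamma\mapsto(\gamma_{\pi(k)})_{k\in P}$ is a bijection from $\Sigma'_x$ onto $\{0,1\}^P$. In particular $\pi$ is injective. Interchanging the states of $A'_{\pi(k)}$ where necessary, we may assume that every $N_k$ has nonzero diagonal entries.

Let $L\subseteq\Sigma_x$ be a cell with match $L'$. The unfolding $[\mathcal T_L]_{a_P,b_P}$ has rank $|L|=|L'|$. So the true columns $\bigotimes_{k\in P}\theta_{a_k}(\alpha)$, $\alpha\in L$, span the same space as the competing columns indexed by $L'$. Cancelling the injective matrix $\bigotimes_{k\in P}M_k$ gives, for each $\gamma\in L'$,
$$
\operatorname{supp}\Big(\bigotimes_{k\in P}N_k(\cdot,\gamma_{\pi(k)})\Big)\subseteq\{\alpha_P:\alpha\in L\}. \tag{A.4}
$$

For $\gamma\in\Sigma'_x$, let $\sigma(\gamma)$ be the true profile that equals $x$ outside $P$ and has $k$th coordinate $\gamma_{\pi(k)}$ for $k\in P$. The map $\sigma$ is a bijection. By (A.4) and the nonzero diagonals, it sends each $L'$ onto $L$. Therefore
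$$
\theta'_j=\theta_j\circ\sigma\quad\text{for every non-anchor item }j. \tag{A.5}
$$
By its definition, $\sigma$ also matches the level sets of each anchor $a_k$.

All items outside $b_P$ thus induce the same partitions in both models. They have the same row sums, so they satisfy parity in the competitor too. Apply Lemma A.3 to these items. After a column permutation, $Q'$ and $Q$ agree on all rows outside $b_P$. In particular, $\pi(k)=k$.

**Step 4: the remaining rows.** Fix $k\in P$. We must show that $\tau(k)=k$.

First suppose that only $a_k$ and $b_k$ require $k$ in the true model. Exchange them in the frame. The group $\{b_k\}\cup\{a_l:l\ne k\}$ is one side of an unfolding of rank $2^K$, so it must involve every competing attribute. By Step 3, no $a_l$ with $l\ne k$ requires $k$ in $Q'$. Hence $\tau(k)=k$.

Now suppose a third item $j$ requires $k$. It is not an anchor. By parity, $\theta_j$ differs at some two profiles $\alpha,\beta$ that differ only in coordinate $k$. These lie in one $\Sigma_x$ but in different cells.

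Suppose column $s$ of $N_k$ has two nonzero entries. Choose $\gamma\in\Sigma'_x$ with $\gamma_k=s$ and $\gamma_l=\alpha_l$ for $l\in P\setminus\{k\}$. Then (A.4) places $\alpha$ and $\beta$ in the same cell, a contradiction. So each column of $N_k$ has exactly one nonzero entry.

This property is unaffected by interchanging states. The same argument, with $b_P$ and $\tau$ in place of $a_P$ and $\pi$, therefore proves it for $\widetilde N_k$. By (A.3), $W_k$ has zero entries. All competing proportions are positive, so $W_k$ cannot be the joint table of two different attributes. Hence $\tau(k)=k$, and (ii) follows.

**Step 5: construction.** Split $\mathcal T$ into cells. The items that vary on some cell are anchors, and they occur in whole pairs. An item varies on a cell exactly when it is dependent on the other items under the normalized cell tensor, so these items can be recognized. Group them into pairs by Lemma A.2(b).

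For each such pair $a_k,b_k$, merge all other items into one categorical item. This expresses $\mathcal T$ as a model with three items and the two classes $A_k=0,1$. Split it by the merged item.

If this split is proper, it yields $M_k$. Let $E_s$ be the $2\times2$ coordinate projection onto state $s$. Applying $M_kE_sM_k^+$ along mode $a_k$ turns each $\mathcal T_L$ into $\mathcal T_{L\cap\{\alpha_k=s\}}$. Refine all cells in this way.

If the split is not proper, the other items have the same joint law given $A_k=0$ as given $A_k=1$. We claim that none of them requires $k$. The profiles with $\alpha_k=1$ give a second representation of $\mathcal T_{\{\alpha_k=0\}}$, after we rescale their weights and give $a_k,b_k$ their distributions at $\alpha_k=0$. By Proposition 3, each non-anchor item takes each of its values equally often on the two halves of the cube. An item requiring $k$ would then violate parity, which proves the claim. Record a column supported on $\{a_k,b_k\}$, and sum this pair out.

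After all pairs have been treated, every remaining item is constant on each nonzero piece. Its response distribution is a normalized marginal of that piece. The distinct lists of these distributions correspond bijectively to the profiles of the remaining attributes, because a triangular block of separating items distinguishes those profiles. Lemma A.3 now constructs the rest of $Q$. ∎

### A.6. Proofs of the Corollaries

*Corollary 1.* Use the column order and the bijection $\sigma$ from Step 3. Each attribute $k$ has a pure item outside $b_P$, and $\sigma$ matches its level sets. Hence $\sigma(\gamma)_k$ is identically $\gamma_k$ or identically $1-\gamma_k$. Equation (A.5) gives the claim for non-anchor items.

For $k\in P\setminus Z$, Step 4 shows that $N_k$ and $W_k$ are diagonal. By (A.3), so is $\widetilde N_k$. Columns of conditional probability tables sum to one, so $N_k=\widetilde N_k=I_2$.

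By (C), $Z\subseteq P$. The items of $J_Z$ are thus anchors, and in both models each has exactly one nonzero main effect and no interaction. ∎

*Corollary 2.* Since $\widehat{\mathcal T}-\mathcal T=O_p(N^{-1/2})$, the true $Q$ qualifies with probability tending to one. Only finitely many matrices $Q'\not\sim Q$ have fewer columns than $Q$, or as many columns and no more ones. For each of them, the set of CDM distributions is compact, and by Theorem 2 it excludes $\mathcal T$. It is therefore at positive distance from $\mathcal T$. With probability tending to one, none of these matrices qualifies. ∎

## B. Proofs of Supporting Results

### B.1. Proof of Lemma A.1

Write (1) as $G=UDY^\top$, where $U$ and $Y$ have full column rank. Then $G_c=U\Lambda_cDY^\top$, where $\Lambda_c$ is diagonal with entries $\mathbb P(R_j=c\mid\alpha)$. Hence
$$
G_cG^+=U\Lambda_cU^+.
$$
On the column space of $G$, the joint eigenspace for the eigenvalue vector $v$ is spanned by the columns of $U$ indexed by $L_v$. Its dimension is $|L_v|$. Let $\Pi_v$ be the projection onto it along the other joint eigenspaces. Then
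$$
\Pi_v[\mathcal T_L]_{S_1,:}=[\mathcal T_{L_v}]_{S_1,:}.
$$

A second representation factors $G$ as $U'D'Y'^\top$ with at most $|L|$ classes. Since $G$ has rank $|L|$, there are exactly $|L|$ classes, $D'$ is invertible, and $U',Y'$ have full column rank. The calculation above then applies to this representation as well. The matrices $G_cG^+$ depend only on the tensor, so both representations give the same values, sizes and pieces. ∎

### B.2. Proof of Lemma A.2

(a) Fix $\beta\in L$, and let $\beta^{(k)}$ be $\beta$ with coordinate $k$ changed. Distinct probability vectors are linearly independent. For each $k\in V$ there is thus a linear functional $f_k$ with
$$
f_k\big(\theta_{a_k}(\beta)\big)=1,\qquad f_k\big(\theta_{a_k}(\beta^{(k)})\big)=0.
$$
For $\alpha\in L\setminus\{\beta\}$, let $k$ be the first attribute, in the order of the block, at which $\alpha$ and $\beta$ differ. Then $k\in V$ and $\theta_{a_k}(\alpha)=\theta_{a_k}(\beta^{(k)})$.

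So $\bigotimes_{k\in V}f_k$ equals one on column $\beta$ of $\Theta_{a_V}$ and zero on every other column. Hence $\Theta_{a_V}$ has full column rank. The same holds for $\Theta_{b_V}$, and (1) gives the result.

(b) If both items are pure items of attribute $k$, the unfolding factors through the two states of $A_k$, so its rank is at most two. Otherwise, exchange items within pairs so that both lie in $a_{[K]}$. Since $\Theta_{b_{[K]}}$ has full column rank, $[\mathcal T]_{\{i,j\},b_{[K]}}$ has the rank of $\Theta_{\{i,j\}}$, which is four. This matrix is obtained by summing columns of $[\mathcal T]_{\{i,j\},:}$, so the latter has rank at least four. ∎

### B.3. Proof of Lemma A.3

For $B\subseteq[K]$, let $\mathcal F_B$ be the partition of the profiles according to $\alpha_B$. We claim that
$$
\gcd\big\{|F\cap\Lambda|:\ F\in\mathcal F_B,\ \Lambda\text{ a level set of }\theta_j\big\}=2^{K-|B\cup\mathrm{pa}(j)|}. \tag{B.1}
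$$
Each $|F\cap\Lambda|$ equals the right side times the number of configurations of $\mathrm{pa}(j)$ that belong to $\Lambda$ and agree with $F$ on $B\cap\mathrm{pa}(j)$. Take the level set supplied by parity. Its numbers have an odd sum over the configurations of $B\cap\mathrm{pa}(j)$, so one of them is odd. The greatest common divisor also divides the total $2^K$, which proves (B.1).

Thus the unlabeled partition $\mathcal F_B$ determines $|B\cup\mathrm{pa}(j)|$ for every $j$. Start from $B=\varnothing$. While $B\ne[K]$, choose an item $i$ that has $|B\cup\mathrm{pa}(i)|=|B|+1$ and varies on every member of $\mathcal F_B$. One exists: take the block item of the first attribute outside $B$.

Let $k$ be the one attribute of $i$ outside $B$. Refining $\mathcal F_B$ by the level sets of $i$ gives $\mathcal F_{B\cup\{k\}}$. Column $k$ is then determined by
$$
q_{jk}=1\quad\Longleftrightarrow\quad|B\cup\{k\}\cup\mathrm{pa}(j)|=|B\cup\mathrm{pa}(j)|.
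$$
After $K$ steps all columns are known.

The triangular block was used only to show that a suitable item $i$ exists. The validity of each step uses only parity. The same sequence of items is therefore valid in any other $K$-attribute model that satisfies parity and has the same partitions. It returns the columns of that model's matrix, so $Q'\sim Q$. ∎
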